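# CONDITIONING OF GENERALISED SMOOTHING SPLINES ON ARBITRARY MESHES

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider generalised smoothing splines on a fixed interval, defined by scalar observations of an observable linear stochastic differential equation with constant coefficients. For diffuse initial conditions, the sensitivity of the fit to a relative change in one knot spacing is bounded over all meshes, weights and smoothing parameters if and only if the underlying differential equation is disconjugate. The smoothness of the spline plays no part in this criterion. When it holds, a diagonal scaling gives the associated first-order system a condition number $O(n)$ for $n$ data points. A linear-time algorithm then computes the fit with an error of $O(n)$ units of roundoff relative to the data, provided $n^{3/2}$ times the unit roundoff is small. These upper bounds hold without disconjugacy if the initial covariance is nonsingular and scales with the process noise. The constants depend on the model, and the work per point grows exponentially with the state dimension.

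## 1. Introduction

Suppose that observations

$$y_i=\mathbf h^T\mathbf x(t_i)+\varepsilon_i,\qquad 0\le t_1<\dots<t_n\le 1, \tag{1.1}$$

are made on a process in $R^p$ satisfying

$$d\mathbf x=M\mathbf x\,dt+\sqrt\lambda\,B\,d\mathbf W. \tag{1.2}$$

Here $\mathbf W$ is a standard Wiener process, $\lambda>0$, and $B$ has full column rank with $V=BB^T\neq0$. The errors $\varepsilon_i\sim N(0,1/w_i)$ are independent of each other and of $\mathbf x$. The spacings $\delta_i=t_{i+1}-t_i$ and the weights $w_i\ge0$ are arbitrary; a zero weight marks a point at which only an estimate is wanted. The generalised smoothing spline is the conditional expectation $\mathbf x(t\,|\,n)$. We write

$$f_i=\mathbf h^T\mathbf x(t_i\,|\,n),\qquad \tau_i^2=\operatorname{var}\{\mathbf h^T\mathbf x(t_i)\mid \mathbf y\},\qquad \|\mathbf y\|_w^2=\sum_i w_iy_i^2 .$$

We take $M$, $V$ and $\mathbf h$ to be constant and $(M,\mathbf h)$ to be observable, and use the coordinates $x_j=\mathbf h^TM^j\mathbf x$, $j=0,\dots,p-1$. Then $\mathbf h=\mathbf e_0$, and $M$ is a companion matrix, with ones on the superdiagonal and its other nonzero entries in the last row. Let $k$ be the least index with $V_{kk}>0$. The spline has $k$ continuous derivatives [10], so $V$ controls its smoothness.

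Let $U$ be the $p$-dimensional space of functions $\mathbf h^Te^{tM}\boldsymbol\xi$. It is *disconjugate* on an interval if none of its nonzero members has $p$ zeros there, counted with multiplicity. We work under any one of the following hypotheses.

(A) The initial state is diffuse, $U$ is disconjugate on $[0,1]$, and at least $p$ weights are positive.

(B) $\mathbf x(t_1)\sim N(0,\lambda S_0)$, where $S_0$ is fixed and positive definite.

(C) The initial state is diffuse, the weights are not all zero, and for a fixed $\gamma>0$,
$$\sum_i w_i\phi(t_i)^2\ge\gamma\Big(\sum_i w_i\Big)\max_{[0,1]}\phi^2,\qquad \phi\in U.$$

By convergence of Riemann sums, (C) covers every model when the data are equispaced on $[0,1]$, equally weighted and sufficiently numerous. Throughout, $C$ and $c$ denote positive constants depending only on $M$ and $V$, and on $S_0$ or $\gamma$ where these occur. They are otherwise independent of $n$, $\lambda$, the mesh and the weights.

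Osborne and Prvan [9, 10] asked how smoothness is related to conditioning. For equal spacing $\delta$ they estimated the condition number of the Paige and Saunders algorithm [13] to be $O(\delta^{-2k-1}/\lambda)$. For an algorithm based on Paige's formulation [12] they estimated $O(\lambda^{1/2}\delta^{-5/2})$, at the price of quadratic storage. They expected a method that works with the first-order system to avoid the dependence on order, and they traced the difficulty to local scaling.

Osborne and Söderkvist [11] later treated these problems by $V$-invariant transformations. The general analyses of Kalman recursions in [1, 14] involve properties of the covariance matrices, which degenerate as knots coalesce. Krämer and Hennig [6] rescale the integrated Wiener process by powers of the step length, and Liu and McDonald [7] give numerical evidence in favour of the Kalman filter on uneven meshes. Accuracy independent of the usual condition numbers is known for totally nonnegative matrices [5], but (1.2) has no such sign structure in general. We know of no earlier error bound for the class (1.1), (1.2) that is uniform in the mesh.

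The first question is whether the problem itself is well conditioned. Let $\kappa$ be the least number such that

$$\delta_i\,\|\partial\mathbf f/\partial\delta_i\|_w\le\kappa\|\mathbf y\|_w\qquad\text{for all } i \text{ and } \mathbf y. \tag{1.3}$$

Any algorithm that rounds the spacings is exposed to this sensitivity.

THEOREM 1.1. (i) *Under* (A), (B) *or* (C), $\kappa\le C$.

(ii) *Suppose that the initial state is diffuse and $U$ is not disconjugate on $[0,1]$. Then, for every $V$ and $\lambda$, $\kappa$ is unbounded over the uniquely solvable problems with $n=p+1$.*

THEOREM 1.2. *Under* (A), (B) *or* (C), *there are diagonal row and column scalings after which the first-order system* (3.4) *for the spline has spectral condition number at most $Cn$.*

These scalings depend on the whole design. The algorithm of Section 3 does not need to know them. We assume standard floating-point arithmetic with unit roundoff $u$ and no overflow or underflow, and that the model is supplied in the coordinates above.

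THEOREM 1.3. *Assume* (A), (B) *or* (C), *and $n^{3/2}u\le c$. The algorithm of Section 3 uses $O(n)$ arithmetic operations and $2(n-1)$ exponentials of matrices of order $2p$. Its results satisfy*

$$\|\hat{\mathbf f}-\mathbf f\|_w\le Cnu\,\|\mathbf y\|_w, \tag{1.4}$$

$$|\hat f_i-f_i|\le Cnu\,\tau_i\|\mathbf y\|_w,\qquad |\hat\tau_i^2-\tau_i^2|\le Cnu\,\tau_i^2,\qquad i=1,\dots,n. \tag{1.5}$$

For equal spacing the factor $n$ is of order $\delta^{-1}$, whatever $k$ and $\lambda$ may be.

Two ingredients are classical. One is the connection between conditioning and dichotomy in boundary value problems [3]. The other is the compound matrix method [8], of which our algorithm is an instance. The new step is the construction in Section 2, which yields a dichotomy that is uniform over all designs.

Dividing every variance by $\lambda$ replaces $w_i$ by $\lambda w_i$ and leaves the spline and the estimates above unchanged. From now on $\lambda=1$.

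## 2. Smoothness properties

In this section we find how large a discontinuity can be put into each component of the state at bounded cost.

For a basis $\phi_1,\dots,\phi_p$ of $U$, form the determinant of divided differences

$$\Delta(z_1,\dots,z_p)=\det\{\phi_i[z_1,\dots,z_l]\}_{i,l=1}^p. \tag{2.1}$$

This function is entire and symmetric. The space $U$ is disconjugate on an interval $J$ exactly when $\Delta$ has no zero in $J^p$. Fix $J=[-a,1+a]$, with $0<a\le1$ chosen in case (A) so that $U$ is disconjugate on $J$.

A *path* is a solution on $J$ of $\mathbf x'=M\mathbf x+B\mathbf v$ with $\mathbf v\in L^2$. Its *energy* is

$$\langle \mathbf x,\mathbf x\rangle=\int_J\|\mathbf v\|^2dt+\sum_iw_ix_0(t_i)^2+\mathbf x(t_1)^TF_0\mathbf x(t_1), \tag{2.2}$$

where $F_0=S_0^{-1}$ in case (B) and $F_0=0$ otherwise. Under each hypothesis this makes the paths a Hilbert space. By the standard correspondence between penalised least squares and conditional expectation [15], the conditional standard deviation of $x_j(s)$, for $t_1\le s\le t_n$, is

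$$P_j(s)=\sup\{|x_j(s)|:\langle \mathbf x,\mathbf x\rangle\le1\}>0. \tag{2.3}$$

For $0<r\le1$ put

$$|\boldsymbol\xi|_r=\sum_{j<p}|\xi_j|r^j,\qquad |\phi|_r=\sum_{j<p}|\phi^{(j)}(s)|r^j,\qquad N(r)=r^{k+1/2},$$

where the base point $s$ will be clear from the context. A function $g$ in the Sobolev space $H^{k+1}$ is *flat* at $s$ if $g^{(j)}(s)=0$ for $j\le k$.

LEMMA 2.1. *Let $s\in[0,1]$.*

(i) *For every path, $x_0=\phi+g$, where $\phi\in U$, $\phi^{(j)}(s)=x_j(s)$ for $j<p$, $g$ is flat at $s$, and $\|g\|_{H^{k+1}}\le C\|\mathbf v\|_{L^2}$.*

(ii) *If $I$ is an interval of length $ar$ with end point $s$, then every path on $I$ satisfies*
$$|\mathbf x(s)|_r\le C\{\sup_I|x_0|+N(r)\|\mathbf v\|_{L^2}\},\qquad \sup_I|x_0|\le C\{|\mathbf x(s)|_r+N(r)\|\mathbf v\|_{L^2}\}.$$

(iii) *Every $g\in H^{k+1}(J)$ is the component $x_0$ of a path with $\|\mathbf v\|_{L^2}+\sup\|\mathbf x\|\le C\|g\|_{H^{k+1}}$.*

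PROOF. Part (i) follows by variation of constants, since $\mathbf h^Te^{tM}B=O(t^k)$. It gives $|g|\le CN(r)\|\mathbf v\|_{L^2}$ on $I$.

For (ii) it remains to compare $\sup_I|\phi|$ with $|\phi|_r$. The substitution $t=s+rt'$ gives a companion matrix that is continuous in $r\in[0,1]$. Compactness shows that the two norms are uniformly equivalent. It also shows that $|\phi(z)|\le C|\phi|_r$ for complex $z$ with $|z-s|$ at most a fixed multiple of $r$.

For (iii), let $\mathbf b^T\ne0$ be row $k$ of $B$; the earlier rows vanish. Set $x_j=g^{(j)}$ for $j\le k$, and
$$\mathbf v=\mathbf b\,\{g^{(k+1)}-(M\mathbf x)_k\}/\|\mathbf b\|^2 .$$
The remaining components then satisfy a linear differential equation, which we solve with zero initial values. ∎

If $g$ is flat at $s$, Hardy's inequality [4] bounds the $L^2$ norm of $g^{(j)}/|t-s|^{k+1-j}$ by $C\|g^{(k+1)}\|_{L^2}$. Leibniz' rule therefore gives

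$$\|mg\|_{H^{k+1}}\le C\|g^{(k+1)}\|_{L^2}\quad\text{if}\quad |m^{(l)}(t)|\le C|t-s|^{-l},\quad 0\le l\le k+1. \tag{2.4}$$

The multiplier $m$ may jump at $s$. A bounded multiplier also changes the data term in (2.2) by at most a bounded factor, whatever the mesh and weights. The next lemma supplies multipliers that respect $U$ as well. Its proof is an additive splitting of Wiener–Hopf type.

LEMMA 2.2. *Let $U$ be disconjugate on a compact interval $J$, and let $s\in J$ and $0\le\rho\le1$. Suppose that $\phi,\theta\in U$, $\phi(s)\ne0$, and $|\theta|_r\le|\phi|_r$ for $\rho\le r\le1$. Then there are $\psi\in U$ and functions $m$ and $\chi$ such that, on $J$,*

$$m\phi=\psi+\chi\theta,\qquad |m^{(l)}(t)|\le C(|t-s|+\rho)^{-l},\quad 0\le l\le p. \tag{2.5}$$

*If $\rho>0$, then $\chi$ rises smoothly from $0$ to $1$ within $|t-s|<\rho/2$, and $|\chi^{(l)}|\le C\rho^{-l}$. If $\rho=0$, then $\chi$ is the indicator of $t>s$, and the derivative bounds hold for $t\neq s$. The constant depends only on $U$ and $J$.*

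PROOF. Normalise so that $\max_J|\phi|=1$. Then $\theta$ is bounded in $U$. Choose a bounded convex open neighbourhood $\mathcal N$ of $J$ in the complex plane, symmetric about the real axis, with $|\Delta|\ge c$ on $\mathcal N^p$. Interpolation from $U$ at any $p$ nodes in $\mathcal N$ is then uniformly bounded in terms of divided differences.

Let $z_1,\dots,z_q$ be the zeros of $\phi$ in $\mathcal N$, so that $q<p$. Put $\omega(z)=\prod(z-z_i)$ and $E=\phi/\omega$. Being a divided difference of $\phi$, the function $E$ is entire and uniformly bounded on bounded sets. It has no zero in $\mathcal N$, and $\max_J|E|\ge c$. The theorems of Montel and Hurwitz give $|E|\ge c$ on $J$.

Choose a real point within $\rho/4$ of $s$ whose distance from every $z_i$ is positive and at least $c\rho$. Make this point the origin. For bounded $z$, put $r=\min(|z|+\rho,1)$. Cauchy's estimate for the derivatives of $\phi=\omega E$ gives

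$$|\theta(z)|\le C|\theta|_r\le C|\phi|_r\le C\prod_i(r+|z_i-s|)\le C\prod_i(|z|+|z_i|). \tag{2.6}$$

Now choose an angle in $[\pi/4,3\pi/4]$ that differs from every $|\arg z_i|$ by at least $c$. Call $z_i$ a *left* zero if $|\arg z_i|$ exceeds this angle, and a *right* zero otherwise. Let $Q_L$ and $Q_R$ be the sums of the principal parts of $\theta/\omega$ at the left and right zeros. Then

$$\theta(t)/\omega(t)=Q_L(t)+Q_R(t)+\theta[z_1,\dots,z_q,t]. \tag{2.7}$$

Let $\Gamma$ be the boundary of the union of the discs $|z-z_i|\le c_1|z_i|$ about the left zeros, with $c_1$ small. These discs contain no right zero. On $\Gamma$ we have $|z-z_i|\ge c(|z|+|z_i|)$ for every $i$, so $|\theta/\omega|\le C$ there by (2.6). If $c_2$ is small and $t\ge-c_2\rho$ is real, the distance from $t$ to the $i$th disc is at least $c(|t|+|z_i|)$. The representation
$$Q_L(t)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\theta(z)}{\omega(z)}\frac{dz}{t-z}$$
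therefore gives

$$|Q_L^{(l)}(t)|\le C\sum_i\frac{|z_i|}{(|t|+|z_i|)^{l+1}}\le C(|t|+\rho)^{-l},\qquad t\ge-c_2\rho. \tag{2.8}$$

The same bound holds for $Q_R$ when $t\le c_2\rho$.

By (2.8), the real polynomial $\omega Q_L$ is bounded on $[1,2]$, so its coefficients are bounded. Let $\psi_1\in U$ interpolate it at $z_1,\dots,z_q$ and at $s$ taken $p-q$ times. Then $\psi_1$ is real and bounded, and $\psi_1/\omega-Q_L$ is entire and bounded on bounded sets. By (2.7), so is $(\psi_1-\theta)/\omega+Q_R$.

Put $\psi=\psi_1-\theta$. On $J$, the function $\psi_1/\phi$ satisfies the bounds in (2.5) for $t\ge-c_2\rho$, and $\psi/\phi$ satisfies them for $t\le c_2\rho$. Let $\chi$ rise within $|t|\le c_2\rho$, and take
$$m=\chi\,\psi_1/\phi+(1-\chi)\,\psi/\phi .\qquad∎$$

We can now define the scaling. Arrange the $n$ knots and the $n-1$ open gaps between them in their natural order. Call them *stations*, indexed by $\nu$. Each station has a length $\delta$ and a *cut* $s$. For a gap, $\delta=\delta_i$ and $s$ is the midpoint. For a knot, $\delta=0$ and $s=t_i$, and the cut is placed just after the observation. Put

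$$\Phi(r)=\sum_{j<p}P_j(s)r^j,\qquad D_j(\nu)=\inf_{\delta\le r\le1,\ r>0}\frac{\Phi(r)+N(r)}{r^j}. \tag{2.9}$$

Directly from the definition,

$$P_j\le D_j,\qquad \delta D_{j+1}\le D_j\le D_{j+1},\qquad D_k\ge\delta^{1/2}. \tag{2.10}$$

At the knot $t_i$ we also have

$$D_0=\tau_i,\qquad w_i\tau_i^2\le1. \tag{2.11}$$

We allow a path to jump at a cut, and continue to define its energy by (2.2).

LEMMA 2.3. *Assume* (A), (B) *or* (C). *For each station $\nu$ and each $j$ there is a path $\tilde{\mathbf x}$, whose only jump is $D_j(\nu)\mathbf e_j$ at the cut of $\nu$, such that*

$$\langle\tilde{\mathbf x},\tilde{\mathbf x}\rangle\le C,\qquad |\tilde x_l(\nu')|\le CD_l(\nu')\quad\text{for all } l,\ \nu'. \tag{2.12}$$

*Here $\tilde{\mathbf x}(\nu')$ is the value at the cut of $\nu'$, on either side of the jump if $\nu'=\nu$.*

PROOF. Let $\mathbb 1$ be the indicator of $t>s$. We first bound the $P_l$ under (B) and (C). Under (B), plainly $P_l\le C$. Under (C), put $W=\sum w_i$. For a path of unit energy, Lemma 2.1(i) gives $\sum w_i\phi(t_i)^2\le C(1+W)$, and hence $P_l\le C(1+W^{-1/2})$.

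If (C) holds with $W\le1$, take $\tilde{\mathbf x}=\mathbb 1D_je^{(t-s)M}\mathbf e_j$. It has bounded energy and size at most $CW^{-1/2}$. Testing (2.3) with $e^{(t-s')M}\mathbf e_0$ shows that $P_0(s')\ge cW^{-1/2}$ for every $s'$, so (2.12) holds.

We may thus assume either (A) or $\Phi(1)\le C$. We call the latter alternative, which arises from (B) or (C), the *bounded case*.

Let $\theta=D_j\mathbf h^Te^{(t-s)M}\mathbf e_j$ and $\Theta(r)=|\theta|_r=D_jr^j$. By (2.9),

$$\Theta(r)\le\Phi(r)+N(r),\qquad \delta\le r\le1. \tag{2.13}$$

Choose a path $\mathbf x$ of unit energy with $|x_l(s)|\ge cP_l(s)$ for every $l$. A random unit vector in the span of the representers of these $p$ functionals has this property with positive probability. Write $x_0=\phi+g$ as in Lemma 2.1(i), so that $c\Phi(r)\le|\phi|_r\le\Phi(r)$.

We shall construct

$$F=\psi+\mathbb 1\theta+\tilde g,\qquad \psi\in U,\quad\|\tilde g\|_{H^{k+1}(J)}\le C, \tag{2.14}$$

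with $\psi=0$ in the bounded case, such that

$$|F|\le C|x_0|\ \text{ for } |t-s|\ge\delta/2,\qquad |F|\le C|x_0|+C\Theta(\delta)\ \text{ for } |t-s|<\delta/2. \tag{2.15}$$

There are four cases.

(a) *Suppose that $j>k$, and that either $D_j\le2$ or we are in the bounded case.* Then $\theta$ is flat at $s$ and bounded in $U$. Take $F=0$, $\psi=0$ and $\tilde g=-\mathbb 1\theta$.

(b) *Suppose that $j\le k$, $\delta>0$ and $\Theta(\delta)>2\Phi(\delta)$.* By (2.13), $\Theta(\delta)\le2N(\delta)$, and so $D_j\le2$. Let $\zeta$ be a smooth cutoff on the scale $\delta$, supported in the gap and equal to $1$ for $|t-s|\le\delta/4$. Take $F=\mathbb 1\zeta\theta$ and $\psi=0$. The norm of $\tilde g=\mathbb 1(\zeta-1)\theta$ is at most $C\{\Theta(\delta)/N(\delta)+D_j\}$.

If $j\le k$ and (b) does not apply, let $R$ be the largest number in $[\delta,1]$ such that $\Theta\le2\Phi$ on $[\delta,R]$. When $\delta=0$, (2.13) shows that $R>0$, since $N(r)/\Theta(r)\to0$ as $r\to0$.

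(c) *Suppose that $R$ is so defined, and that either $R<1$ or we are in the bounded case.* If $R<1$, then $\Theta(R)=2\Phi(R)$, and (2.13) gives $\Phi(R)\le N(R)$. In either event

$$\Phi(R)+\Theta(R)\le CN(R),\qquad D_j\le C. \tag{2.16}$$

Let $\phi_*$ and $\theta_*$ be the Taylor polynomials of $\phi$ and $\theta$ of degree $p-1$ at $s$. The function $g_*=x_0-\phi_*$ is flat at $s$. By (2.16), $\|\mathbf x(s)\|\le CR^{1-p}N(R)$. Hence the $L^2$ norm of $g_*^{(k+1)}$ on $J\cap[s-R,s+R]$ is at most
$$C+C\|\mathbf x(s)\|R^{p-k-1/2}\le C.$$

Apply Lemma 2.2 to the polynomials of degree less than $p$, in the variable $(t-s)/R\in[-1,1]$, with $\rho=\delta/R$. Its hypothesis holds up to a constant factor, which can be absorbed by linearity. We obtain $m\phi_*=\psi_*+\chi\theta_*$, where the polynomial $\psi_*$ is bounded by $CN(R)$ on $[s-R,s+R]$.

Let $\zeta$ be a smooth cutoff on the scale $R$, supported in this interval and equal to $1$ for $|t-s|\le R/2$. Take $\psi=0$ and
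$$F=\zeta\,(\psi_*+\mathbb 1\theta_*+mg_*)=\zeta mx_0+(\mathbb 1-\chi)\theta_* .$$
This satisfies (2.15), and
$$\tilde g=\zeta\psi_*+\zeta mg_*+\mathbb 1(\zeta-1)\theta_*+\mathbb 1(\theta_*-\theta).$$
The first and third terms are bounded in $H^{k+1}$ by (2.16), since $\theta_*$ has degree at most $k$. The second is bounded by (2.4). The last is bounded because $D_j\le C$ and $\theta_*-\theta$ vanishes to order $p$ at $s$.

(d) *In the remaining cases* (A) *holds.* If $j\le k$, then $R=1$, and we put $\rho=\delta$. If $j>k$, then $D_j>2$; we define $r_*<1$ by $\Theta(r_*)=2N(r_*)$ and put $\rho=\max(r_*,\delta)$. In both cases $\Theta\le2\Phi$ on $[\rho,1]$. Lemma 2.2 gives
$$mx_0=\psi+\chi\theta+mg,$$
and $mg$ is bounded in $H^{k+1}$ by (2.4).

If $\rho=\delta$, take $\tilde g=mg$, so that $F=mx_0+(\mathbb 1-\chi)\theta$. If $\rho=r_*>\delta$, take $F=mx_0$ and $\tilde g=mg+(\chi-\mathbb 1)\theta$. In that event $\theta$ is flat at $s$, and the added term has norm at most $C\Theta(r_*)/N(r_*)\le C$. This completes the construction of $F$.

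Let $\tilde{\mathbf x}$ be the sum of the unforced path with output $\psi$, the path $\mathbb 1D_je^{(t-s)M}\mathbf e_j$, and the path that Lemma 2.1(iii) supplies for $\tilde g$. It has the required jump, and its forcing is bounded in $L^2$. The data term in its energy is bounded by (2.15). Under (B) the whole path is bounded, so the initial term is bounded too.

Finally, let $\nu'$ have cut $s'$, length $\delta'$ and profile $\Phi_{\nu'}$ in (2.9). For positive $r\in[\delta',1]$, take the interval $I$ of length $ar$ that starts at $s'$ and points away from $s$. If $\nu'=\nu$, take either direction. The interval meets $|t-s|<\delta/2$ only if $\nu'=\nu$. Applying Lemma 2.1(ii) first to $\tilde{\mathbf x}$ and then to $\mathbf x$, and using (2.13) and (2.15), we find
$$|\tilde{\mathbf x}(\nu')|_r\le C\{\sup_I|F|+N(r)\}\le C\{\Phi_{\nu'}(r)+N(r)\}.$$
Dividing by $r^l$ and taking the infimum gives (2.12). ∎

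REMARK 2.1. In case (d) the part $\phi\in U$ can be arbitrarily large compared with the noise. This is the only place where disconjugacy is needed in the construction. Lemma 2.2, which deals with it, does not involve $V$.

## 3. Algorithms

The spline is the first half of the solution $\mathbf z=(\mathbf x,\boldsymbol\mu)$ of

$$\mathbf z'=\mathcal H\mathbf z\ \text{ between knots},\qquad \mathcal H=\begin{bmatrix}M&V\\0&-M^T\end{bmatrix}, \tag{3.1}$$

$$\boldsymbol\mu(t_i+)-\boldsymbol\mu(t_i-)=w_i\{x_0(t_i)-y_i\}\mathbf e_0,\qquad \boldsymbol\mu(t_1-)=F_0\mathbf x(t_1),\qquad\boldsymbol\mu(t_n+)=0, \tag{3.2}$$

with $\mathbf x$ continuous. We regard $\mathbf x$ as a path with $\mathbf v=B^T\boldsymbol\mu$ on $[t_1,t_n]$ and $\mathbf v=0$ elsewhere.

More generally, let $\mathbf z$ have an additional jump $(\boldsymbol\xi,\boldsymbol\eta)$ at the cut of $\nu$, and let $\tilde{\mathbf x}$ be a path with jump $\tilde{\boldsymbol\xi}$ at the cut of $\nu'$. Integrating $(\boldsymbol\mu^T\tilde{\mathbf x})'=\mathbf v^T\tilde{\mathbf v}$ gives

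$$\langle\mathbf x,\tilde{\mathbf x}\rangle=\sum_iw_iy_i\tilde x_0(t_i)-\boldsymbol\eta^T\tilde{\mathbf x}(\nu)-\boldsymbol\mu(\nu')^T\tilde{\boldsymbol\xi}. \tag{3.3}$$

If $\nu'=\nu$, then $\tilde{\mathbf x}$ is evaluated after the jump and $\boldsymbol\mu$ before it. With no jumps, (3.3) gives the normal equations of the penalised least-squares problem, which confirms that $\mathbf x=\mathbf x(\cdot\,|\,n)$.

In terms of the values on entering and leaving each station, (3.1) and (3.2) become

$$\mathbf z_\nu^{\rm out}=A_\nu\mathbf z_\nu^{\rm in}+\mathbf a_\nu,\qquad \mathbf z_{\nu+1}^{\rm in}=\mathbf z_\nu^{\rm out}, \tag{3.4}$$

together with the two boundary conditions. For a gap, $A_\nu=e^{\delta_i\mathcal H}$ and $\mathbf a_\nu=0$. For a knot,
$$A_\nu=\begin{bmatrix}I&0\\w_i\mathbf e_0\mathbf e_0^T&I\end{bmatrix},\qquad \mathbf a_\nu=-w_iy_i\mathbf e,\qquad \mathbf e=\begin{bmatrix}0\\\mathbf e_0\end{bmatrix}.$$

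The solutions that satisfy the left boundary condition form an affine space of dimension $p$. A Kalman filter describes this space by a covariance or information matrix and a vector. Here it is described by exterior products, that is, by vectors of minors. Write $\Lambda^qA$ for the matrix of $q\times q$ minors of $A$, and $\iota_j$ for contraction with the functional $\mathbf z\mapsto x_j$.

*Forward pass.* Start with $\pi$ equal to the exterior product of the columns of $\left[\begin{smallmatrix}I\\F_0\end{smallmatrix}\right]$, and with the $(p+1)$-vector $\pi^+=0$. At each station set, in this order,

$$\pi\leftarrow(\Lambda^pA_\nu)\pi,\qquad \pi^+\leftarrow(\Lambda^{p+1}A_\nu)\pi^++\mathbf a_\nu\wedge\pi. \tag{3.5}$$

*Backward pass.* Compute $\sigma$ and $\sigma^+$ in the same way from the right, starting with the columns of $\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$. The inverse steps are obtained by changing the signs of $\delta_i$ and $w_i$.

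*Combination.* At $t_i+$ put

$$x_j(t_i\,|\,n)=\frac{(\iota_j\pi^+)\wedge\sigma+\pi\wedge\iota_j\sigma^+}{\pi\wedge\sigma},\qquad \tau_i^2=\frac{\mathbf e\wedge(\iota_0\pi)\wedge\sigma}{\pi\wedge\sigma}. \tag{3.6}$$

The numerators and the denominator have degree $2p$, and so are scalars. Minors are evaluated as sums of products. Each exponential is evaluated by Horner's rule from its Taylor polynomial of degree $\lceil\log_2(1/u)\rceil$. No pivoting is used.

To verify (3.6), note that (3.5) and its backward counterpart preserve the relations $\pi^+=\mathbf z\wedge\pi$ and $\sigma^+=\mathbf z\wedge\sigma$. Applying $\iota_j$ to $\mathbf z\wedge\pi\wedge\sigma=0$ gives

$$\iota_j(\mathbf z\wedge\pi)\wedge\sigma+\pi\wedge\iota_j(\mathbf z\wedge\sigma)=x_j\,\pi\wedge\sigma. \tag{3.7}$$

This proves the first formula. For the second, take $\mathbf y=0$ and insert the jump $-\mathbf e$ at $t_i+$. Then $\pi^+=-\mathbf e\wedge\pi$ and $\sigma^+=0$. By (3.3), the resulting path represents the functional $\tilde{\mathbf x}\mapsto\tilde x_0(t_i)$, so $x_0(t_i)=\tau_i^2$.

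REMARK 3.1. After rounding, $\pi$ and $\sigma$ need no longer be the minors of any matrix. This does no harm, because (3.5) is linear and (3.7) holds for arbitrary $p$-vectors.

## 4. Sensitivity analysis

Assume (A), (B) or (C), except in the proof of Theorem 1.1(ii). At each station use the scaled coordinates

$$(D^{-1}\mathbf x,\ D\boldsymbol\mu),\qquad D=\operatorname{diag}\{D_0(\nu),\dots,D_{p-1}(\nu)\}. \tag{4.1}$$

All norms of vectors, exterior products and transfer matrices below are Euclidean norms in these coordinates. The scaling has determinant one and preserves $\mathbf x^T\boldsymbol\mu$.

By (2.10), the scaled matrix $\delta\mathcal H$ is bounded. By (2.11), the scaled knot matrices are bounded. Thus

$$\|\delta\mathcal H\|\le C,\qquad\|A_\nu^{\pm1}\|\le C,\qquad\|\mathbf a_\nu\|\le\|\mathbf y\|_w. \tag{4.2}$$

Values can therefore be moved between the entrance, cut and exit of one station at the cost of a constant. The boundary matrix $DF_0D$ is also bounded, since $D_j\le C$ under (B). The change of scaling between stations, however, may be arbitrarily large.

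LEMMA 4.1. *The solution of* (3.1), (3.2) *with an additional jump $\mathbf d=(\boldsymbol\xi,\boldsymbol\eta)$ at the cut of $\nu$ exists, is unique, and satisfies*

$$\langle\mathbf x,\mathbf x\rangle^{1/2}+\max_{\nu'}\|\mathbf z(\nu')\|\le C(\|\mathbf d\|+\|\mathbf y\|_w), \tag{4.3}$$

*where both sides of the jump are included in the maximum.*

PROOF. If $\mathbf d=0$ and $\mathbf y=0$, then (3.3) gives $\mathbf x=0$, and (3.1), (3.2) give $\boldsymbol\mu=0$. The square system (3.4) is therefore nonsingular.

Suppose now that $\|\mathbf d\|+\|\mathbf y\|_w\le1$. A linear combination of the paths of Lemma 2.3 gives a path $\tilde{\mathbf x}$ with jump $\boldsymbol\xi$ that satisfies (2.12). The difference $\mathbf q=\mathbf x-\tilde{\mathbf x}$ is continuous. By (3.3), (2.3) and $P_j\le D_j$,
$$\langle\mathbf q,\mathbf q\rangle=\sum_iw_iy_iq_0(t_i)-\boldsymbol\eta^T\mathbf q(\nu)-\langle\tilde{\mathbf x},\mathbf q\rangle\le C\langle\mathbf q,\mathbf q\rangle^{1/2}.$$
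Hence $\mathbf x$ has bounded energy, and $|x_j(\nu')|\le CD_j(\nu')$ at every cut.

Next apply (3.3) with the path of Lemma 2.3 whose jump is $D_j(\nu')\mathbf e_j$ at $\nu'$. By (2.12), all terms other than $D_j(\nu')\mu_j(\nu')$ are bounded. That term is therefore bounded too. ∎

PROOF OF THEOREM 1.2. Scale the unknowns and the step equation of each station by (4.1), and the boundary conditions by the corresponding $D$. Each scalar matching equation in (3.4) has two nonzero coefficients; divide it by the larger modulus. The resulting matrix has bounded entries, with a bounded number in each row and column. Its norm is therefore bounded.

A unit residual in any equation is a jump of unit scaled size at the entrance or exit of some station. For a matching equation we use the station with the larger coefficient. By (4.2) this jump can be moved to the cut, and Lemma 4.1 bounds the response everywhere. All entries of the inverse are thus bounded, and its norm is at most $Cn$. ∎

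PROOF OF THEOREM 1.1. (i) The derivative of the solution of (3.4) with respect to $\delta_i$ solves the system with zero data and the jump $\mathcal H\mathbf z(s)$ at the midpoint of the $i$th gap. By (4.2) and (4.3), this jump has norm at most $C\|\mathbf y\|_w/\delta_i$. The energy bound in (4.3) now gives $\kappa\le C$.

(ii) Suppose that $\kappa\le K$ for all uniquely solvable problems with $n=p+1$ and positive weights. We show that $U$ is disconjugate. Let $\Delta_i$ be (2.1) evaluated at the knots other than $t_i$, and put
$$b_i=(-1)^i\Delta_i\prod_{\substack{l<l'\\ l,l'\ne i}}(t_{l'}-t_l).$$
The vector $\mathbf b$ annihilates $U$ on the mesh, and the problem is uniquely solvable if $\mathbf b\ne0$. Put $q_i=b_i/\sqrt{w_i}$. In the coordinates $\sqrt{w_i}\,y_i$, the map $\mathbf y\mapsto\mathbf y-\mathbf f$ has the matrix
$$\frac{\mathbf q\mathbf q^T}{\mathbf q^T\mathbf q+\mathbf b^T\Sigma\,\mathbf b}.$$
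Here $\Sigma$ is the covariance of the signal for zero initial state, and is smooth in the spacings.

Multiply all the weights by a factor tending to zero. This matrix and its derivatives tend to the orthogonal projection on $\mathbf q$ and its derivatives, so the bound $K$ applies to the projection. Suppose that $b_ib_l\ne0$. Choose $w_i$ and $w_l$ so that $|q_i|=|q_l|$ at the given mesh, and let the other weights tend to infinity. We obtain
$$\delta_m\left|\frac{\partial}{\partial\delta_m}\log|b_i/b_l|\right|\le2K,\qquad m=1,\dots,p.$$
For any difference of two knots, $\delta_m\,\partial\log(t_{l'}-t_l)/\partial\delta_m$ lies in $[0,1]$. Hence $\log|\Delta_i/\Delta_l|$ satisfies a bound of the same kind.

Contract the mesh to $t_1+r(t_i-t_1)$, $0<r\le1$. Wherever $\Delta_i\Delta_l\ne0$, the derivative of $\log|\Delta_i/\Delta_l|$ with respect to $\log r$ is bounded independently of the mesh. When its arguments coincide, $\Delta$ is a nonzero multiple of the Wronskian. There is therefore a fixed $r_0>0$ at which all $|\Delta_i|$ lie between two fixed positive numbers. The ratio $\Delta_i/\Delta_l$ is meromorphic in $r$, and the bound on its logarithmic derivative excludes zeros and poles in $[r_0,1]$. Integration gives
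$$|\Delta_i|\le K'|\Delta_l|$$
for every mesh and all $i,l$.

By continuity this holds for any $p+1$ points of $[0,1]$, repetitions included. Replacing the arguments of $\Delta$ one at a time gives
$$|\Delta(z_1,\dots,z_p)|\ge (K')^{-p}|\Delta(0,\dots,0)|>0\quad\text{on }[0,1]^p.$$
Thus $U$ is disconjugate. ∎

It remains to analyse the rounding errors. Let $X(\nu',\nu)$ be the homogeneous transfer matrix from the cut of $\nu$ to that of $\nu'$. Let $Y(\nu)$ and $Z(\nu)$ be the values at the cut of the homogeneous solutions that satisfy the left and the right boundary condition respectively. These subspaces are represented by $\pi(\nu)$ and $\sigma(\nu)$.

LEMMA 4.2. *At every cut, $|\pi\wedge\sigma|\ge c\|\pi\|\|\sigma\|$. For $\nu\le\nu'$ and every $q$,*

$$\|\Lambda^qX(\nu',\nu)\|\le C\frac{\|\pi(\nu')\|}{\|\pi(\nu)\|},\qquad\|\Lambda^qX(\nu,\nu')\|\le C\frac{\|\sigma(\nu)\|}{\|\sigma(\nu')\|}. \tag{4.4}$$

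PROOF. With zero data, the solution in Lemma 4.1 lies in $Y$ before the jump and in $Z$ after it. Hence the projections associated with $R^{2p}=Y\oplus Z$ are uniformly bounded. This proves the first assertion. It also shows that orthonormal bases of $Y$ and $Z$ together form a uniformly well conditioned basis.

In these bases, $X(\nu',\nu)=\operatorname{diag}\{X_Y,X_Z\}$. Taking a jump in $Z(\nu)$ gives $\|X_Z\|\le C$. Taking one in $Y(\nu')$ gives $\|X_Y^{-1}\|\le C$. Every product of singular values of the block diagonal matrix is therefore at most $C|\det X_Y|$, and $|\det X_Y|=\|\pi(\nu')\|/\|\pi(\nu)\|$. The backward estimate follows on exchanging $Y$ and $Z$. ∎

PROOF OF THEOREM 1.3. The operation count is immediate from Section 3.

The rounding error in a sum of products is at most $Cu$ times the sum of their moduli. A diagonal change of coordinates multiplies all the terms of such a sum in the algorithm by the same factor. We may therefore estimate the errors as though each step were performed in the coordinates (4.1) of its station.

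By (4.2), truncating an exponential causes an error $O(u)$. An error at depth $l$ of Horner's rule is multiplied by at most $C^l/l!$. Thus the step matrices and their compounds are computed with errors $O(u)$. This also covers relative errors $O(u)$ in $\delta_i$ and $w_i$. The initial $\pi$ has relative error $O(u)$, which we include in the first step.

Refer the computed result of each station to its cut by exact transfer. Then
$$\hat\pi(\nu)=\Lambda^pX(\nu,\nu-1)\hat\pi(\nu-1)+\epsilon_\nu,\qquad \|\epsilon_\nu\|\le Cu\|\Lambda^pX(\nu,\nu-1)\hat\pi(\nu-1)\|.$$
By (4.4), the size of an error relative to $\|\pi\|$ grows by at most one constant factor, however many stations it passes. Since $nu$ is small, induction gives $\|\epsilon_\nu\|\le Cu\|\pi(\nu)\|$. The backward pass is treated in the same way, and we obtain

$$\|\hat\pi-\pi\|\le Cnu\|\pi\|,\qquad\|\hat\sigma-\sigma\|\le Cnu\|\sigma\|. \tag{4.5}$$

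Let $\mathbf z$ be the exact solution, and put
$$\alpha=\hat\pi^+-\mathbf z\wedge\hat\pi,\qquad\beta=\hat\sigma^+-\mathbf z\wedge\hat\sigma.$$
The term $\mathbf a_\nu$ cancels from the recursion for $\alpha$, which is therefore homogeneous apart from local errors $\epsilon^+_\nu$. By (4.3), $\|\mathbf z\|\le C\|\mathbf y\|_w$. The same induction gives

$$\alpha(\nu')=\sum_{\nu\le\nu'}\Lambda^{p+1}X(\nu',\nu)\epsilon_\nu^+,\qquad\|\epsilon_\nu^+\|\le Cu\|\mathbf y\|_w\|\pi(\nu)\|. \tag{4.6}$$

Hence $\|\alpha\|\le Cnu\|\mathbf y\|_w\|\pi\|$, and likewise $\|\beta\|\le Cnu\|\mathbf y\|_w\|\sigma\|$.

At the knot $t_i$, both $\iota_0$ and $\mathbf e$ have norm $D_0=\tau_i$. Lemma 4.2 and (4.5), applied to the second formula in (3.6), give the variance bound in (1.5). For the first formula, apply (3.7) to $\hat\pi$ and $\hat\sigma$. This gives

$$\hat f_i-f_i=\frac{(\iota_0\alpha)\wedge\sigma+\pi\wedge\iota_0\beta}{\pi\wedge\sigma}+O\big((u+n^2u^2)\,\tau_i\|\mathbf y\|_w\big), \tag{4.7}$$

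where the remainder covers the rounding in (3.6) and the replacement of $\hat\pi,\hat\sigma$ by $\pi,\sigma$. The other bound in (1.5) follows.

For (1.4) we examine the first term of (4.7) more closely. Decompose $\epsilon_\nu^+$ according to $Y\oplus Z$. Only the component with $p$ factors in $Y$ survives contraction followed by exterior multiplication with $\sigma$. This component has the form $\mathbf d_\nu\wedge\pi(\nu)$, where
$$\mathbf d_\nu\in Z(\nu),\qquad\|\mathbf d_\nu\|\le Cu\|\mathbf y\|_w .$$
The transfer matrices preserve the decomposition. Hence $\epsilon^+_\nu$ contributes $x^*_0(t_i)$ to (4.7) at each knot from station $\nu$ onwards, where $(\mathbf x^*,\boldsymbol\mu^*)$ is the homogeneous solution with value $\mathbf d_\nu$ at the cut.

Integrating $(\boldsymbol\mu^{*T}\mathbf x^*)'$ from the cut to $t_n+$ gives
$$\sum_{t_i>s}w_ix^*_0(t_i)^2\le-\boldsymbol\mu^*(\nu)^T\mathbf x^*(\nu)\le\|\mathbf d_\nu\|^2 .$$
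A knot at the cut itself is covered by (2.11). Each local error therefore contributes at most $Cu\|\mathbf y\|_w$ in the weighted norm. The local errors in $\beta$ give homogeneous solutions in $Y$, and are treated by integrating from $t_1-$.

Summing over the stations, and using $\sum w_i\tau_i^2\le n$ for the remainder in (4.7), we find
$$\|\hat{\mathbf f}-\mathbf f\|_w\le C(nu+n^{1/2}u+n^{5/2}u^2)\|\mathbf y\|_w .$$
Since $n^{3/2}u\le c$, this is (1.4). ∎

## 5. Examples

A product of disconjugate differential operators is disconjugate [2]. Factoring the characteristic polynomial of $M$ into real linear and quadratic factors shows that $U$ is disconjugate on $[0,1]$ whenever every eigenvalue has imaginary part less than $\pi$ in modulus. Hypothesis (A) therefore covers polynomial smoothing splines of every order and all models with real eigenvalues, for every $V$. In particular it covers the splines of reduced smoothness proposed in [10, Remark 2.3].

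For the harmonic oscillator
$$M=\begin{bmatrix}0&1\\-\omega^2&0\end{bmatrix},\qquad \omega>0,$$
with diffuse initial state, Theorem 1.1 gives a sharp threshold. The sensitivity $\kappa$ is uniformly bounded if $\omega<\pi$. If $\omega\ge\pi$, it is unbounded already on three points. The threshold is the same for $V=\mathbf e_1\mathbf e_1^T$, which gives the greatest smoothness, and for $V=I$, which gives the least.

Hypothesis (B) covers any stable, controllable and observable model started in its stationary distribution, including models with oscillating covariance functions. For each such model the three upper bounds hold on all meshes in $[0,1]$ and for all weights.

The results have some limitations. The constants come partly from compactness and have not been estimated in terms of $p$ or the length of the interval. The vector $\pi$ has $\binom{2p}{p}$ components, which is 6, 20 and 70 for $p=2,3,4$, so the algorithm suits only small state dimensions. Variable coefficients and vector observations are not treated, and no numerical experiments are reported.

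Within the class considered, the choice of $V$ affects only the constants in the bounds. Relaxing continuity is not needed to obtain an error of $O(n)$ units of roundoff, and it does not remove the ill conditioning that arises in the diffuse problem when disconjugacy fails.
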